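\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\pr}{{\rm pr}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{{\rm var}}
\newcommand{\Rem}{{\rm Rem}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\mb}{\bar m}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{How many captured animals must be measured?\\
Abundance estimation when most covariates are missing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individual covariates identify the size of a heterogeneous population from capture-recapture data, but they are often recorded for only some of the captured animals. We ask how precision deteriorates as the measured fraction $h$ tends to zero. We work in the Huggins-Alho model with $K$ occasions, bounded covariates, and missingness that depends only on the number of captures $D$. Let $\sigma$ be the standard deviation of the logit of the capture probability. Under nondegeneracy conditions on the covariates and the design, the maximum empirical likelihood estimator is asymptotically normal and efficient, and its likelihood ratio has a chi-square limit, whenever $\sigma^2$ times the expected number of measured animals diverges. As $\sigma\to0$, its asymptotic variance becomes a staircase in $h$ with levels $\pr(D=0)/\pr(D\ge j)$, $j=2,\ldots,K$. For one covariate and $K\ge3$, the steps occur at orders $\sigma^2,\sigma^6,\sigma^8,\ldots,\sigma^{2K}$. The variance therefore stays bounded down to $h\asymp\sigma^{2K}$, whereas inverse probability weighting needs $h\gtrsim\sigma^2$. For a fixed distribution of capture probabilities, with density bounded below on an interval, and completely random measurement, we also find the exact exponential rates in $K$ of the small-$h$ variances of the two methods.
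\end{abstract}

\section{Introduction}

Capture-recapture experiments are used to learn the size of a population that cannot be counted directly. We consider a closed population sampled on $K$ occasions. Animals differ in how easily they are caught, and if nothing is known about these differences the abundance is not identified \citep{link}. \cite{huggins} and \cite{alho} overcame this by a logistic regression of the capture probability on individual covariates. \cite{llq} developed a full empirical likelihood for their model.

Measuring an animal takes more work than recognizing it, so covariates are frequently incomplete. \cite{xi} handled this with a parametric covariate distribution, and \cite{lee} with inverse probability weighting and multiple imputation. The work closest to ours is \cite{source}. They extended the full empirical likelihood to covariates missing at random, obtained normal and chi-square limits, and found a modest gain over weighting in simulations. \cite{twostep} gave a two-step version that admits fully observed continuous covariates. \cite{dkj} derived the efficiency bound in a different, nonparametric, model. For ordinary regression, the corresponding efficiency theory is that of two-phase sampling \citep{rrz,sw,bmw}.

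The asymptotic results in these papers hold the probability of being measured fixed. They do not describe the passage from complete covariates, where the abundance has a root-$n$ estimator, to no covariates, where it cannot be estimated. Experience with means under a vanishing labelled fraction $h$ \citep{zcb} suggests a variance of the form $C_1+C_2/h$. This is the right form for weighting. We show that the best attainable variance can behave quite differently.

Let $\nu_0$ be the abundance, $D$ the number of captures of an animal, and $\sigma$ the standard deviation of the logit of the capture probability. We assume bounded covariates, missingness that depends only on $D$, and the nondegeneracy conditions (C1)--(C3) of Section 2.3. We first prove that the estimator of \cite{source} is asymptotically normal with variance $\nu_0V$, that $V$ is the local minimax bound, and that the likelihood ratio interval remains valid. This holds along any sequence with $\sigma$ bounded and $\nu_0h\sigma^2\to\infty$. Our main result then evaluates $V$. For one covariate, as $\sigma\to0$ and uniformly in $h$,
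\[
V\ \sim\ \pr(D=0)\Big/\left\{\pr(D=2)\frac{h}{h+c_2\sigma^2}+\sum_{j=3}^K\pr(D=j)\frac{h}{h+c_j\sigma^{2j}}\right\},
\]
with explicit constants $c_j>0$. The terms of the denominator disappear one at a time as $h$ falls. Between two such events, the number of measured animals can be reduced by an unbounded factor at no first-order cost. We also treat heterogeneity of fixed strength. For completely random measurement and capture probabilities with a density bounded below, the efficiency of weighting in the limit $h\to0$ decays exponentially in $K$, at a rate that we determine.

Several tools are borrowed. The log-linear form of the capture frequencies comes from the Rasch model \citep{ch,dfgj,agresti}. The measured animals follow a biased sampling, or density ratio, model \citep{vardi,qin}. Chebyshev polynomials were used to estimate an unseen class by \cite{wy}. To our knowledge, the staircase, the joint limit theory in $(\nu_0,h,\sigma)$ and the two exponential rates are new.

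Section 2 sets up the likelihood and states the results for it. Section 3 compares it with weighting, Section 4 evaluates the formulas in two examples, and Section 5 discusses their scope. All proofs are in the Appendix.

\section{Full Likelihood with Few Measured Animals}

\subsection{Model and Data}

The population consists of $\nu_0$ independent animals, and $K\ge2$. An animal has a covariate $Y\in\mathbb R^d$ with unknown distribution $F$. Writing $b_k(x)=\binom Kkx^k(1-x)^{K-k}$, the Huggins-Alho model is
\[
\pr(D=k\mid Y=y)=b_k\{g(y)\},\qquad g(y)=\frac{\exp(\alpha+\theta^\top y)}{1+\exp(\alpha+\theta^\top y)} .
\]
The methods we study are affine invariant, so we take $\e Y=0$ and ${\rm cov}(Y)=I_d$. The true coefficients are $\alpha_0$ and $\theta_0=\sigma u$, where $|u|=1$ and $\sigma>0$. Put
\[
T=u^\top Y,\qquad p=1-q=\frac{e^{\alpha_0}}{1+e^{\alpha_0}},\qquad b_k=b_k(p),\qquad \bar b_j=\sum_{k\ge j}b_k .
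\]
Let $\gamma_k=\pr(D=k)$, so that $\gamma_k\to b_k$ as $\sigma\to0$. We write $\e_k$ and $\var_k$ for moments given $D=k$.

An animal caught $k\ge1$ times is measured with probability $h_k$, whatever its covariate. Define
\[
h=\sum_{k\ge1}h_k\gamma_k,\qquad \mb=\nu_0h,\qquad \rho_k=h_k\gamma_k/h\quad(k\ge1),\qquad\rho_0=0 .
\]
Thus $\mb$ is the expected number of measured animals and $\rho$ is the distribution of $D$ among them. We observe the number $f_k$ of animals caught $k\ge1$ times, of which $r_k$ are measured, and the pairs $(D_i,Y_i)$, $i=1,\ldots,m$, of the measured animals. Let $n=\sum_{k\ge1}f_k$ and $r_0=0$.

\subsection{Likelihood}

The profile empirical log-likelihood of \cite{source} is, up to a constant and for real $\nu\ge n$,
\begin{equation}\label{lik}
\ell(\nu)=\sup\Big[\log\binom\nu n+(\nu-n)\log\gamma_0'+\sum_{k=1}^K(f_k-r_k)\log\gamma_k'+\sum_{i=1}^m\log\big[p_ib_{D_i}\{g(Y_i)\}\big]\Big].
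\end{equation}
The supremum is over $(\alpha,\theta)$ and probability vectors $(p_1,\ldots,p_m)$, and $\gamma_k'=\sum_ip_ib_k\{g(Y_i)\}$.

We use a different parametrization. Let $G$ be the covariate distribution among the animals never caught, with true value $G_0$. Let $G^\theta$ be the probability distribution proportional to $e^{\theta^\top y}G(dy)$. Given $D=k$ the covariate has distribution $G^{k\theta}$, and
\[
\log\Big\{\gamma_k'\Big/\binom Kk\Big\}=\log\gamma_0'+k\alpha+\log\int e^{k\theta^\top y}dG .
\]
Define the space of contrasts $\cA=\{a\in\mathbb R^{K+1}:\sum_{k=0}^Ka_k=\sum_{k=0}^Kka_k=0\}$. Then
\begin{equation}\label{con}
\sum_ka_k\log\Big\{\gamma_k'\Big/\binom Kk\Big\}=\xi_a(\theta,G):=\sum_ka_k\log\int e^{k\theta^\top y}dG\qquad(a\in\cA).
\end{equation}
Conversely, if a positive probability vector $\gamma'$ satisfies \eqref{con}, the preceding display holds for some $\alpha$. The triple $(\gamma',\theta,G)$ then arises from the covariate distribution $\gamma_0'(1+e^{\alpha+\theta^\top y})^KG(dy)$. Hence $\ell(\nu)$ is the supremum, subject to \eqref{con}, of
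\begin{equation}\label{split}
\log\binom\nu n+(\nu-n)\log\gamma_0'+\sum_{k=1}^Kf_k\log\gamma_k'+\ell_2(\theta,G),\qquad \ell_2(\theta,G)=\sum_{i=1}^m\log G_i^{D_i\theta}.
\end{equation}
Here a subscript $i$ denotes the mass given to the $i$th measured animal. The counts and the measurements are linked only through the $K-1$ equations in \eqref{con}.

\subsection{Estimation and asymptotics}

Let $\hat\nu$ satisfy $\ell(\hat\nu)\ge\sup\ell-o_p(1)$, and let $R'(\nu)=2\{\sup\ell-\ell(\nu)\}$. For $v\in L^2(F)$, taken modulo constants, and $t\in\mathbb R^d$, put
\[
\|(v,t)\|^2=\sum_k\rho_k\var_k\{v(Y)+kt^\top Y\},\qquad L_a(v,t)=\sum_ka_k\e_k\{v(Y)+kt^\top Y\}.
\]
These are the information per measured animal and the derivative of $\xi_a$, when $\log dG$ moves in direction $v$ and $\theta$ in direction $t$. Define
\begin{equation}\label{V}
A(a)=\sum_{k=0}^K\frac{a_k^2}{\gamma_k},\qquad S(a)=\sup_{(v,t)\ne0}\frac{L_a(v,t)^2}{\|(v,t)\|^2},\qquad
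V=\gamma_0^2\min_{a\in\cA,\ a_0=1}\Big\{A(a)+\frac{S(a)}h\Big\}.
\end{equation}

In this subsection $K$, $F$, $u$ and $\alpha_0$ are fixed. The quantities $h$ and $\sigma$ may vary with $\nu_0$, subject to $0<\sigma\le\bar\sigma$ for a fixed $\bar\sigma$. Our conditions are as follows.
\begin{itemize}
\item[(C1)] $Y$ is bounded, and the support of $T$ has at least $K+1$ points.
\item[(C2)] $(h_1,\ldots,h_K)$ is a positive multiple of a fixed nonnegative vector $(w_1,\ldots,w_K)$ with at least two positive entries.
\item[(C3)] The vectors $\e(YT^l)$, $1\le l\le\min(d,K-1)$, are linearly independent.
\end{itemize}
Condition (C3) holds automatically if $d=1$ or $K=2$.

\begin{theorem}\label{t1}
Assume (C1)--(C3) and $\mb\sigma^2\to\infty$. Condition (C3) may be omitted if $\sigma$ is bounded away from zero. Then
\begin{itemize}
\item[(a)] $(\hat\nu-\nu_0)/\sqrt{\nu_0V}\dto N(0,1)$;
\item[(b)] $R'(\nu_0)\dto\chi_1^2$;
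\item[(c)] there are local alternatives in the model, indexed by $\varsigma\in\mathbb R$, with the same $h_k$ and with abundance $\nu_\varsigma=\nu_0+\{\varsigma+o(1)\}\sqrt{\nu_0V}$, such that for every estimator $\check\nu$ and every continuous nondecreasing loss $\mathcal L\ge0$,
\[
\sup_{I\ {\rm finite}}\ \liminf_{\nu_0\to\infty}\ \max_{\varsigma\in I}\ \e_\varsigma\,\mathcal L\Big(\frac{|\check\nu-\nu_\varsigma|}{\sqrt{\nu_0V}}\Big)\ge\e\,\mathcal L\{|N(0,1)|\}.
\]
\end{itemize}
\end{theorem}

For fixed $\sigma$, the number of measured animals may thus grow arbitrarily slowly. The likelihood ratio interval needs no modification and no knowledge of the rate of convergence.

\begin{remark}\label{r1}
The condition $\mb\sigma^2\to\infty$ cannot be replaced by a constant lower bound. For $K=2$ and $d=1$, and for any finite positive limit of $\mb\sigma^2$, Section A.4 exhibits sequences along which (b) fails.
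\end{remark}

We now evaluate $V$. Let $\rho^0$ be the distribution on $\{1,\ldots,K\}$ proportional to $w_kb_k$, and let $s^2>0$ be its variance. With $Q$ ranging over the monic polynomials of degree $j\le K$, define
\[
\begin{array}{lll}
e_j=j-1,&\tau_j=s^{-2}\min_Q|\e\{YQ'(T)\}|^2,&\text{if }2\le j\le d+1,\\[4pt]
e_j=j,&\tau_j=\min_Q\big[\e Q(T)^2:\ \e Q'(T)=0,\ \e\{YQ'(T)\}=0\big],&\text{if }j\ge d+2 .
\end{array}
\]
Put $c_j=\binom Kj(pq)^j\tau_j$. These constants are positive under (C1)--(C3).

\begin{theorem}\label{t2}
Assume (C1)--(C3). As $\sigma\to0$, uniformly in $h$,
\begin{equation}\label{stair}
V=\{1+o(1)\}\ b_0\Big/\sum_{j=2}^Kb_j\,\frac{h}{h+c_j\sigma^{2e_j}} .
\end{equation}
Consequently,
\begin{itemize}
\item[(a)] $V\to b_0/\bar b_2$, the limit with complete covariates, if and only if $h/\sigma^2\to\infty$;
\item[(b)] for $3\le j\le K$, $V\to b_0/\bar b_j$ if $\sigma^{2e_j}\ll h\ll\sigma^{2e_{j-1}}$;
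\item[(c)] $V$ is bounded if and only if $h/\sigma^{2e_K}$ is bounded away from zero, and $V\sim q^{2K}\tau_K\sigma^{2e_K}/h$ if $h\ll\sigma^{2e_K}$.
\end{itemize}
\end{theorem}

The exponents have a simple explanation. The $j$th difference of $\log\{\gamma_k/\binom Kk\}$ is approximately the $j$th cumulant of $\theta_0^\top Y$. Estimating $\theta_0$ from the measured animals puts an error of order $\sigma^{j-1}\mb^{-1/2}$ in this cumulant. Estimating the covariate distribution contributes only $\sigma^j\mb^{-1/2}$. The counts have error of order $\nu_0^{-1/2}$, and a step occurs when the measurement error overtakes it. After $d$ steps, the $d$ lowest contrasts of the counts are being used to determine $\theta_0$. From then on only the smaller error matters, so one exponent is skipped.

The first level $b_0/\bar b_2$ is the variance of \cite{darroch} for a homogeneous population. The level $b_0/\bar b_j$ is the variance obtained when the differences of order below $j$ are free and the others are known. Polynomial log-linear models, such as the quadratic model of \cite{dfgj} and \cite{agresti}, set the higher differences to zero and are in general biased. Here the measured animals estimate those differences.

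\begin{remark}
For one covariate, $\tau_2=4/s^2$ and no other $\tau_j$ depends on the design. To first order, the choice of which animals to measure matters only at the first step. Below that step only their number matters.
\end{remark}

\subsection{An extension to heterogeneity of fixed strength}

Now fix $\sigma$ and take $h_1=\cdots=h_K$. Let $\Lambda_K=\lim_{h\to0}hV$. If $h\to0$ and $\mb\to\infty$, Theorem \ref{t1} gives $\sqrt{\mb}\,(\hat\nu/\nu_0-1)\dto N(0,\Lambda_K)$. In a very large population, $\Lambda_K$ is therefore the relative variance per measured animal.

\begin{theorem}\label{t3}
Fix $F$, $\alpha_0$ and $\theta_0$, with $Y$ bounded, and let $h_1=\cdots=h_K$. Suppose $g(Y)$ takes values in $[g_-,g_+]$ and has a density bounded away from zero there. There are constants $c,C>0$ such that, for all $K\ge2$,
\[
cK^{-2}\varrho^{2K}\le\Lambda_K\le CK^4\varrho^{2K},\qquad \varrho=\frac{\sqrt{g_+}-\sqrt{g_-}}{\sqrt{g_+}+\sqrt{g_-}} .
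\]
\end{theorem}

\section{Comparison with Weighting}

Suppose that all $w_k$ are positive. We consider the inverse probability weighting approach of \cite{lee}, with $h_k$ estimated by $r_k/f_k$. A measured animal with $D=k$ receives weight $f_k/r_k$, both in the conditional score for $(\alpha,\theta)$ and in the Horvitz-Thompson sum. Let $\nu_0V^{\rm w}$ be the asymptotic variance of this estimator for fixed $\sigma$ and $h$, and let $\Lambda_K^{\rm w}=\lim_{h\to0}hV^{\rm w}$.

\begin{theorem}\label{t4}
\begin{itemize}
\item[(a)] Assume (C1) and (C2) with all $w_k>0$. As $\sigma\to0$, uniformly in $h$,
\[
V^{\rm w}\sim\frac{b_0}{\bar b_2}+c_{\rm w}\frac{\sigma^2}h,\qquad
c_{\rm w}=\Big\{\frac{(K-1)pq^{K-1}\bar b_1}{\bar b_2^2}\Big\}^2\sum_{k=1}^K\frac{b_k^2}{\rho_k^0}\Big(k-\frac{Kp}{\bar b_1}\Big)^2>0 .
\]
\item[(b)] Under the conditions of Theorem \ref{t3}, $(\Lambda_K^{\rm w})^{1/K}\to(1-g_-)^2$ as $K\to\infty$. This limit is strictly larger than $\varrho^2$.
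\end{itemize}
\end{theorem}

Weighting thus has no level beyond the first. Under (C1)--(C3) and as $\sigma\to0$, it is efficient when $h\gg\sigma^2$. For $K\ge3$ its relative efficiency $V/V^{\rm w}$ tends to zero as soon as $h\ll\sigma^2$. With one covariate and $h\lesssim\sigma^{2K}$, that efficiency is of order $\sigma^{2K-2}$. In the setting of Theorem \ref{t3}, $(\Lambda_K/\Lambda_K^{\rm w})^{1/K}\to\{\varrho/(1-g_-)\}^2<1$.

\section{Numerical Illustration}

The numbers in this section are values of the limiting formulas. They are not simulation results.

Take $K=5$, $p=0.3$, one uniformly distributed covariate and $h_1=\cdots=h_5$. Then $s^2=0.716$ and $c_{\rm w}=0.57$, and Table \ref{tab} gives the staircase. At $\sigma=1/4$ and $h=0.1$, $0.01$ and $0.001$, formula \eqref{stair} gives $0.59$, $0.93$ and $1.06$. The formula of Theorem \ref{t4}(a) gives $0.72$, $3.9$ and $36$.

\begin{table}[h]
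\centering
\caption{The staircase for $K=5$, $p=0.3$ and a uniform covariate.}\label{tab}
\begin{tabular}{cccc}
\toprule
$j$&$\tau_j$&Position of step, $c_j\sigma^{2e_j}$&Level before the step, $b_0/\bar b_j$\\
\midrule
2&$5.59$&$2.46\,\sigma^2$&$0.356$\\
3&$72/35$&$0.191\,\sigma^6$&$1.03$\\
4&$1152/875$&$0.0128\,\sigma^8$&$5.46$\\
5&$288/385$&$0.000306\,\sigma^{10}$&$69.2$\\
\bottomrule
\end{tabular}
\end{table}

In Scenarios A and B of \cite{source}, the logit of the capture probability is uniform on $(-2,1)$. For that population $\varrho^2=0.18$ and $(1-g_-)^2=0.78$. On the exponential scale, each further occasion divides $\Lambda_K$ by $5.5$ and $\Lambda_K^{\rm w}$ by $1.3$.

\section{Discussion}

When few animals are measured, the capture frequencies carry much of the information about heterogeneity. The measurements are then needed only for the features that the frequencies cannot supply. Under our conditions the full likelihood makes this division of labour automatically and attains the minimax bound at every step.

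The gain relies on the capture model, and efficiency gains in two-phase studies can be sensitive to slight misspecification \citep{lumley}. Theorems \ref{t3} and \ref{t4}(b) let $h\to0$ before $K\to\infty$, so they do not describe the counting error in a population of given size. We have not treated unbounded or always-observed covariates, time or behavioural effects, or the general limit when $\mb\sigma^2$ stays bounded. Condition (C3) excludes centrally symmetric covariates when $d\ge2$ and $K\ge3$, and the staircase for that case remains to be found.

\appendix
\section{Proofs}

In Sections A.1--A.4, $c$ and $C$ denote positive constants free of $\nu_0$, $\sigma$ and $h$. Put
\[
\omega_k=dG_0^{k\theta_0}/dG_0,\qquad\chi_a=\sum_ka_k\omega_k,\qquad\eta_a=\sum_kka_k\e_kY .
\]
Then $\int\chi_a\,dG_0=0$ and $L_a(v,t)=\int v\chi_a\,dG_0+\eta_a^\top t$. The densities $\omega_k$ and $dG_0/dF$ are bounded above and away from zero, and at least two $\rho_k$ are bounded away from zero. Hence
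\[
\|(v,t)\|^2\asymp\var\{v(Y)\}+|t|^2,\qquad S(a)\asymp\e\chi_a^2+|\eta_a|^2 .
\]
Since $\chi_a$ is a polynomial of degree at most $K$ in $e^{\sigma T}$, (C1) shows that $S$ is positive definite on $\cA$.

\subsection{Proof of Theorem \ref{t2}}

Say that $a$ has order $j$ if $\sum_ka_kk^l=0$ for $l<j$ and $\sum_ka_kk^j=j!$. By Taylor's formula there is then a finite signed measure $\mu_a$ of total mass one such that
\begin{equation}\label{peano}
\sum_ka_k\psi(k)=\int_0^K\psi^{(j)}(x)\,\mu_a(dx)\qquad\text{for all smooth }\psi .
\end{equation}
Define monic polynomials $\psi_j$ by $e^{xy}/\e e^{xT}=\sum_j\psi_j(y)x^j/j!$. For $j\ge1$ they satisfy $\psi_j'=j\psi_{j-1}$ and $\e\psi_j(T)=0$. Let $\zeta_j=\e\{Y\psi_j'(T)\}$. By (C3), the vectors $\zeta_j$ with $2\le j\le\min(d+1,K)$ are linearly independent.

Apply \eqref{peano} to $\omega_x=e^{x\sigma T}/\int e^{x\sigma T}dG_0$ and to $x\int y\,\omega_x\,dG_0$. As $\sigma\to0$ we have $dG_0/dF\to1$ uniformly. So, for a fixed $a$ of order $j$,
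\begin{equation}\label{chi}
\chi_a=\sigma^j\{\psi_j(T)+o(1)\}\ \text{ uniformly},\qquad \eta_a=\sigma^{j-1}\{\zeta_j+o(1)\}.
\end{equation}

Define the Krawtchouk contrasts $a^j$ by $\sum_ka_k^jx^k=(x-1)^j(q+px)^{K-j}$. Then $a^j$ has order $j$, the vectors $a^2,\ldots,a^K$ form a basis of $\cA$, and
\begin{equation}\label{kraw}
a_0^j=(-1)^jq^{K-j},\qquad \sum_k\frac{a_k^ja_k^l}{b_k}=\frac{I(j=l)}{\binom Kj(pq)^j}.
\end{equation}
To check the second identity, note that $\sum_{j=0}^K\binom Kj(pqx)^ja_k^j=b_k(1+qx)^k(1-px)^{K-k}$. Multiply this by its version at $x'$, divide by $b_k$ and sum over $k$. The result is $(1+pqxx')^K$.

Apply the Gram-Schmidt process for the form $S$ to $a^2,\ldots,a^K$, without normalizing. Call the resulting vectors $\tilde a^j$, and let $S_j=S(\tilde a^j)$.

\begin{lemma}\label{l1}
As $\sigma\to0$, $S_j\sim\tau_j\sigma^{2e_j}$ and $\tilde a^j=a^j+\sum_{l=2}^{j-1}O(\sigma^{j-l})a^l$.
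\end{lemma}

\begin{proof}
Let $\bar k$ be the mean of $\rho^0$. Since $\omega_k\to1$ uniformly,
\[
\|(v,t)\|^2=\{1+o(1)\}\big[\var_0\{v(Y)+\bar kt^\top Y\}+s^2|t|^2\big]
\]
uniformly in $(v,t)$. Passing to dual norms gives, uniformly in $a$,
\[
S(a)=\{1+o(1)\}\Big\{\int\chi_a^2\,dG_0+s^{-2}\Big|\eta_a-\bar k\int y\chi_a\,dG_0\Big|^2\Big\}.
\]
For $x=(x_2,\ldots,x_j)^\top$ put $a(x)=\sum_lx_l\sigma^{j-l}a^l$ and $Q_x=\sum_lx_l\psi_l$. By (C1), $\e Q_x(T)^2\ge c|x|^2$. Thus \eqref{chi} yields, uniformly in $x$,
\[
S\{a(x)\}=\{1+o(1)\}\big\{\sigma^{2j}\e Q_x(T)^2+\sigma^{2j-2}s^{-2}|H_\sigma x|^2\big\},
\]
where the matrices $H_\sigma$ converge to $H=(\zeta_2,\ldots,\zeta_j)$, and $Hx=\e\{YQ_x'(T)\}$. The vector $\tilde a^j$ minimizes the left side subject to $x_j=1$.

If $j\le d+1$, then $H$ is injective and $S\{a(x)\}\sim\sigma^{2j-2}s^{-2}|Hx|^2$ uniformly. The minimum is as stated and the minimizers are bounded.

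If $j\ge d+2$, the first $d$ columns of $H$ form an invertible matrix. Every solution of $Hx=0$, $x_j=1$ is therefore a limit of solutions of $H_\sigma x=0$, $x_j=1$. The $Q_x$ with $x_j=1$ are exactly the monic polynomials of degree $j$ with $\e Q(T)=\e Q'(T)=0$. Hence $\limsup\sigma^{-2j}S_j\le\tau_j$. It follows that the minimizers are bounded and that each of their limit points satisfies $Hx=0$. This gives $\liminf\sigma^{-2j}S_j\ge\tau_j$.
\end{proof}

By Lemma \ref{l1}, $\tilde a^j\to a^j$. Together with \eqref{kraw}, this shows that for $a=\sum_jx_j\tilde a^j$,
\[
A(a)+\frac{S(a)}h=\{1+o(1)\}\sum_{j=2}^Kx_j^2\Big\{\frac1{\binom Kj(pq)^j}+\frac{\tau_j\sigma^{2e_j}}h\Big\}
\]
uniformly in $x$ and $h$. The constraint in \eqref{V} is $\sum_jx_j\tilde a_0^j=1$, and $(\tilde a_0^j)^2\to q^{2K-2j}>0$. Minimizing by the Cauchy-Schwarz inequality,
\[
\frac{\gamma_0^2}V\sim\sum_{j=2}^K\frac{q^{2K-2j}\binom Kj(pq)^j}{1+c_j\sigma^{2e_j}/h}=b_0\sum_{j=2}^K\frac{b_j\,h}{h+c_j\sigma^{2e_j}} .
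\]
This is \eqref{stair}. Parts (a)--(c) follow because the $e_j$ are strictly increasing. \qed

\subsection{Linearizing the constraints}

In proving Theorem \ref{t1} we may pass to a subsequence on which $\sigma\to0$ or $\sigma$ is bounded away from zero. In both cases $S_j\asymp\sigma^{2e_j}$ and $\tilde a^j=a^j+\sum_{l<j}O(\sigma^{j-l})a^l$.

Let $\delta_j^2=1/\nu_0+S_j/\mb$, and let $M$ be the matrix with rows $\tilde a^j/\delta_j$. Define a symmetric matrix $\Omega$ by
\[
\lambda^\top\Omega\lambda=A(a)/\nu_0+S(a)/\mb,\qquad a=M^\top\lambda .
\]
Since $A(\sum_jx_j\tilde a^j)\asymp|x|^2$, the eigenvalues of $\Omega$ lie in $[c,C]$. Let $M_0$ be the column of $M$ with index $k=0$. Then $|M_0|\ge q^{K-2}/\delta_2\to\infty$, and by \eqref{V},
\begin{equation}\label{J}
\cJ:=M_0^\top\Omega^{-1}M_0=\nu_0\gamma_0^2/V .
\end{equation}
Also $\|\chi_{\tilde a^j}\|_\infty\le C\sigma^j$ and $|\eta_a|^2\le CS(a)$. So for $a=M^\top\lambda$ with $\lambda$ bounded,
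\begin{equation}\label{size}
|a|\le C\sqrt{\nu_0},\qquad\|\chi_a\|_\infty+|\eta_a|\le C\sqrt{\mb}.
\end{equation}

For a signed measure $\mu$ on the support of $F$, put $\dot\xi_a(\mu,t)=\int\chi_a\,d\mu+\eta_a^\top t$. Define the remainder by
\[
\xi_a(\theta,G)-\xi_a(\theta_0,G_0)=\dot\xi_a(G-G_0,\theta-\theta_0)+\Rem_a(\theta,G).
\]
We use the norm $\|\mu\|_*=\sum_\iota(2K\bar\sigma+1)^{|\iota|}\,|\int y^\iota d\mu|/\iota!$, where $\iota$ runs over multi-indices. It is at most $C$ times the total variation norm $|\mu|_1$. By Cauchy's estimates, each derivative of $t\mapsto\int e^{t^\top y}d\mu$ is $O(\|\mu\|_*)$ on $|t|\le2K\bar\sigma$.

Write $\theta=\sigma\vartheta$ and $\epsilon=|\vartheta-u|+\|G-G_0\|_*$. For a fixed $a$ of order $j$, \eqref{peano} shows that $\sigma^{-j}\xi_a(\theta,G)$ is the $\mu_a(dx)$-integral of the $j$th cumulant of $\vartheta^\top Y$ under $G^{x\sigma\vartheta}$. This cumulant is a rational function of $\vartheta$ and finitely many integrals $\int y^\iota e^{x\sigma\vartheta^\top y}dG$, with denominator bounded away from zero. Differentiating once and twice along the segment from $(u,G_0)$ to $(\vartheta,G)$ gives, for $\epsilon\le1$,
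\begin{equation}\label{rem}
\Big|\int\chi_a\,d(G-G_0)\Big|\le C\sigma^j\|G-G_0\|_*,\qquad|\Rem_a|\le C\sigma^j\epsilon^2 .
\end{equation}
By linearity, the same bounds hold for $a=\tilde a^j$.

The bound on $\Rem_{\tilde a^j}$ need not be $o(\delta_j)$ throughout an $\mb^{-1/2}$-neighbourhood of the truth. The next lemma shows that it is so at points satisfying the constraints.

\begin{lemma}\label{l2}
Suppose that $|\theta-\theta_0|+\|G-G_0\|_*\le C\mb^{-1/2}$ and that
\[
\dot\xi_a(G-G_0,\theta-\theta_0)+\kappa\,\Rem_a(\theta,G)=a^\top x\qquad(a\in\cA)
\]
for some $\kappa\in[0,1]$ and some $x\in\mathbb R^{K+1}$ with $\max_{k\ge1}|x_k|\le C\nu_0^{-1/2}$. No bound on $x_0$ is required. Then $\Rem_{\tilde a^j}=o(\delta_j)$ for every $j$, uniformly in $(\theta,G,\kappa,x)$.
\end{lemma}

\begin{proof}
We have $\epsilon\le C/(\sigma\sqrt{\mb})\to0$. By \eqref{rem} it suffices to prove $\sigma^j\epsilon\le C\delta_j$. This is immediate if $j\le d+1$, or if $\sigma$ is bounded away from zero.

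Otherwise $K\ge j\ge d+2$ and $\sigma\to0$. For $2\le l\le d+1$, the $l$th difference on $\{1,\ldots,l+1\}$ is a contrast of order $l$ with $a_0=0$. Apply the hypothesis to it and use \eqref{chi} and \eqref{rem}. This gives
\[
|\zeta_l^\top(\vartheta-u)|\le C(\sigma^{-l}\nu_0^{-1/2}+\mb^{-1/2})+o(\epsilon).
\]
These $\zeta_l$ span $\mathbb R^d$, so $\epsilon\le C(\sigma^{-d-1}\nu_0^{-1/2}+\mb^{-1/2})$. Hence $\sigma^j\epsilon\le C(\nu_0^{-1/2}+\sigma^j\mb^{-1/2})\le C\delta_j$.
\end{proof}

\subsection{The measured animals}

From here on, inequalities involving random quantities are asserted on events of probability arbitrarily close to one, and the constants may depend on that probability. We have $r_k=\mb\rho_k\{1+o_p(1)\}$ if $w_k>0$, and $r_k=0$ otherwise.

\emph{The unconstrained fit.} Let $\tilde G$ put mass $1/\sum_kr_k\omega_k(Y_i)\asymp1/\mb$ on the $i$th measured animal. Given the $r_k$, for any bounded nonrandom $\psi$,
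\begin{equation}\label{unb}
\e\int\psi\,d\tilde G=\int\psi\,dG_0,\qquad\var\int\psi\,d\tilde G\le C\|\psi\|_\infty^2/\mb .
\end{equation}
In particular $\|\tilde G-G_0\|_*=O_p(\mb^{-1/2})$.

Fit to the $D_i$ the multinomial logit model whose probabilities are proportional to $r_k\omega_k(Y_i)e^{\beta_k+kt^\top Y_i}$. Here $k$ runs over the classes with $w_k>0$, and one $\beta_k$ is set to zero. The log-likelihood is concave. Its gradient at zero has conditional mean zero by \eqref{unb} and is $O_p(\sqrt{\mb})$. Its Hessian is at most $-c\mb I$ on the unit ball, because there are at least two classes and the sample covariance of the $Y_i$ is bounded below. So it has a maximizer $(\hat\beta,\hat t)=O_p(\mb^{-1/2})$.

Put $\hat\theta=\theta_0+\hat t$. Let $\hat G$ be the probability distribution with $\hat G_i\propto1/\sum_kr_k\omega_k(Y_i)e^{\hat\beta_k+k\hat t^\top Y_i}$, and let $\hat F_k=\hat G^{k\hat\theta}$. Then $\max_i|\hat G_i/\tilde G_i-1|=O_p(\mb^{-1/2})$. By the score equations for $\beta$, the fitted probabilities equal $r_k\hat F_{k,i}$. These sum to one over $k$. With the score equations for $t$, this gives
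\begin{equation}\label{score}
\sum_ix_{iD_i}=\sum_kr_k\sum_i\hat F_{k,i}\,x_{ik}\qquad\text{whenever }x_{ik}=v_i+\beta_k+kt^\top Y_i .
\end{equation}
Take $x_{ik}=\log(G_i^{k\theta}/\hat F_{k,i})$ and put $\phi(x)=e^x-1-x$. Then
\begin{equation}\label{dev}
\cD(\theta,G):=\ell_2(\hat\theta,\hat G)-\ell_2(\theta,G)=\sum_kr_k\sum_i\hat F_{k,i}\,\phi(x_{ik})\ge0 .
\end{equation}

If $w_k>0$ then $r_k\hat F_{k,i}\ge c$. A bound on $\cD$ therefore bounds each $|x_{ik}|$, and hence bounds $\sum_ix_{ik}^2$. For two such classes, $x_{ik}-x_{il}$ equals $(k-l)(\theta-\hat\theta)^\top Y_i$ plus a constant, so $\mb|\theta-\hat\theta|^2$ is bounded. Also $|G^{k\theta}-\hat F_k|_1\le C\mb^{-1/2}$. Removing the tilt, we conclude that
\begin{equation}\label{loc}
\cD(\theta,G)\le C\quad\Longrightarrow\quad|\theta-\hat\theta|+|G-\hat G|_1\le C'\mb^{-1/2}.
\end{equation}

\emph{Influence functions.} Let $a=M^\top\lambda$ with $\lambda$ bounded. Let $(v_a,t_a)$ be the Riesz representer of $L_a/\mb$ for the norm $\|\cdot\|$, with $\int v_a\,dG_0=0$. Put
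\[
\varphi_k(y)=v_a(y)+kt_a^\top y-\e_k\{v_a(Y)+kt_a^\top Y\}.
\]
These objects are linear in $\lambda$, and by definition
\begin{equation}\label{riesz}
\mb\sum_k\rho_k\omega_k\varphi_k=\chi_a,\qquad\mb\sum_k\rho_kk\,\e_k(Y\varphi_k)=\eta_a,\qquad\mb\sum_k\rho_k\e_k\varphi_k^2=S(a)/\mb .
\end{equation}
We have $\|(v_a,t_a)\|\le C\mb^{-1/2}$. Solving the first identity for $v_a$ and using \eqref{size} gives $\|v_a\|_\infty+\|\varphi_k\|_\infty\le C\mb^{-1/2}$.

Suppose $|\theta-\theta_0|+|G-\tilde G|_1\le C\mb^{-1/2}$. Expanding the tilt and using \eqref{unb}, we get uniformly
\[
\int\varphi_k\,dG^{k\theta}=\int\varphi_k\omega_k\,d(G-G_0)+k(\theta-\theta_0)^\top\e_k(Y\varphi_k)+O_p(\mb^{-3/2}).
\]
The leading terms are $O_p(\mb^{-1})$, so \eqref{riesz} yields
\begin{equation}\label{lin}
\sum_kr_k\int\varphi_k\,dG^{k\theta}=\dot\xi_a(G-G_0,\theta-\theta_0)+o_p(1).
\end{equation}

Let $f_0=\nu_0-n$, and define a random vector $W$ by
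\[
\lambda^\top W=\dot\xi_a(\hat G-G_0,\hat\theta-\theta_0)-\sum_ka_k\log\{f_k/(\nu_0\gamma_k)\}.
\]
By \eqref{size}, \eqref{score} and \eqref{lin},
\begin{equation}\label{W}
\lambda^\top W=\sum_{i=1}^m\varphi_{D_i}(Y_i)-\sum_k\frac{a_k(f_k-\nu_0\gamma_k)}{\nu_0\gamma_k}+o_p(1).
\end{equation}
The main term is a sum of $\nu_0$ independent, centred, uniformly small variables, one for each animal. Its two parts are uncorrelated because $\e_k\varphi_k=0$, so its variance is $\lambda^\top\Omega\lambda$. Hence $\Omega^{-1/2}W\dto N(0,I_{K-1})$.

\subsection{Proof of Theorem \ref{t1}}

\emph{Step 1: reduction.} Put $f_0(\nu)=\nu-n$ and $f_k(\nu)=f_k$ for $k\ge1$. Let $z=\log\{(\nu-n)/(\nu_0-n)\}$. Writing $\gamma_k'=f_k(\nu)e^{x_k}/\nu$ in \eqref{split} gives
\[
\ell(\nu)={\rm const}+B(\nu)-\cQ(\nu),\qquad\cQ(\nu)=\inf\Big\{\sum_kf_k(\nu)\phi(x_k)+\cD(\theta,G)\Big\}.
\]
Here $B(\nu)=B_1(\nu)-B_1(\nu-n)$, with $B_1(y)=\log\Gamma(y+1)-y\log y+y$. The infimum is subject to \eqref{con}. After subtraction of its version at the true parameter, \eqref{con} reads
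\begin{equation}\label{con2}
a^\top x-\dot\xi_a(G-\hat G,\theta-\hat\theta)=\lambda^\top(W-zM_0)+\Rem_a(\theta,G)\qquad\text{for all }a=M^\top\lambda .
\end{equation}
The condition $\sum_k\gamma_k'=1$ may be dropped. Indeed, \eqref{con2} is unchanged by a common shift of the $x_k$, and the best shift restores this condition.

By Stirling's formula, $B(\nu)=\frac12\log\{(1+\nu)/(1+\nu-n)\}+O(1)$ for all $\nu\ge n$. Moreover $B(\nu)-B(\nu_0)=o_p(1)$ when $z\to0$.

Every $\gamma'$ in the model satisfies $\gamma_1'^2\le4\gamma_0'\gamma_2'$ by the Cauchy-Schwarz inequality, as in \cite{chao}. If $0\le\nu-n\le c_0\nu_0$ with $c_0$ small, the vector of the $f_k(\nu)/\nu$ is at distance at least $c$ from all such $\gamma'$. Pinsker's inequality then gives $\cQ(\nu)\ge c\nu_0$, while $B(\nu)=O(\log\nu_0)$. Step 3 will show that $\cQ(\nu_0)=O_p(1)$, so these values of $\nu$ can be ignored. For all other $\nu$, $B(\nu)=O(1)$ and every $f_k(\nu)\ge c\nu_0$.

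\emph{Step 2: localization and lower bound.} Consider any feasible $(\nu,x,\theta,G)$ whose objective is at most $C$. Then $|x|\le C\nu_0^{-1/2}$ and \eqref{loc} holds. Lemma \ref{l2} applies, with $\kappa=1$, to the vector with entries $x_k+\log\{f_k(\nu)/(\nu_0\gamma_k)\}$. Hence the remainder in \eqref{con2} is $o_p(1)$ for bounded $\lambda$. The left side of \eqref{con2} is bounded, by \eqref{size}. It follows that $|zM_0|=O_p(1)$, and so $z=o_p(1)$.

For bounded $\lambda$ we therefore have
\[
\sum_kf_k(\nu)\phi(x_k)=\tfrac12\sum_k\nu_0\gamma_kx_k^2+o_p(1)\ge a^\top x-\frac{A(a)}{2\nu_0}+o_p(1).
\]
Next, $\phi(x)\ge y(e^x-1)+y+\log(1-y)$ for all $y<1$. Use this in \eqref{dev} with $y=-\varphi_k(Y_i)$, and apply \eqref{riesz} and \eqref{lin}. We obtain
\[
\cD(\theta,G)\ge-\dot\xi_a(G-\hat G,\theta-\hat\theta)-\frac{S(a)}{2\mb}+o_p(1).
\]
Both bounds are uniform over bounded $\lambda$. Add them, use \eqref{con2}, and take $\lambda=\Omega^{-1}(W-zM_0)$. The objective is then at least $\cQ^*(z)+o_p(1)$, where
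\[
\cQ^*(z)=\tfrac12(W-zM_0)^\top\Omega^{-1}(W-zM_0).
\]

\emph{Step 3: upper bound.} Let $|zM_0|\le C$. For $\lambda$ in a closed ball of large fixed radius, and $a=M^\top\lambda$, set
\begin{equation}\label{path}
x_k=a_k/(\nu_0\gamma_k),\qquad\theta=\hat\theta-t_a,\qquad dG\propto e^{-v_a}d\hat G .
\end{equation}
A Taylor expansion and \eqref{unb} show that, uniformly on the ball, the objective is $\frac12\lambda^\top\Omega\lambda+o_p(1)$. They also show that, for $a'=M^\top\lambda'$ with $\lambda'$ bounded,
\[
a'^\top x-\dot\xi_{a'}(G-\hat G,\theta-\hat\theta)=\sum_k\frac{a_k'a_k}{\nu_0\gamma_k}+L_{a'}(v_a,t_a)+o_p(1)=\lambda'^\top\Omega\lambda+o_p(1).
\]

It remains to choose $\lambda$ so that \eqref{con2} holds exactly. Multiply the remainder in \eqref{con2} by $\kappa\in[0,1]$. Let $\Psi_\kappa(\lambda)\in\mathbb R^{K-1}$ be the left side minus the right side, evaluated at the point \eqref{path} for each row of $M$. This map is continuous in $(\kappa,\lambda)$, and
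\[
\Psi_0(\lambda)=\Omega\lambda-(W-zM_0)+o_p(1)
\]
uniformly. So $\Psi_0$ has Brouwer degree one on the ball. At any zero of any $\Psi_\kappa$, Lemma \ref{l2} applies and gives $\lambda=\Omega^{-1}(W-zM_0)+o_p(1)$. No zero therefore lies on the boundary of the ball. By homotopy invariance, $\Psi_1$ has a zero. This zero is a feasible point with objective $\cQ^*(z)+o_p(1)$.

\emph{Step 4: parts (a) and (b).} By Steps 1--3, every near-maximizer of $\ell$ has $|zM_0|=O_p(1)$. Uniformly on sets where $|zM_0|$ is bounded,
\[
\ell(\nu)-\ell(\nu_0)=\cQ^*(0)-\cQ^*(z)+o_p(1)=z\sqrt{\cJ}\,\Delta-\tfrac12z^2\cJ+o_p(1),
\]
where $\Delta=M_0^\top\Omega^{-1}W/\sqrt{\cJ}\dto N(0,1)$. Thus $R'(\nu_0)=\Delta^2+o_p(1)$, and the value $\hat z$ corresponding to $\hat\nu$ satisfies $\hat z\sqrt{\cJ}=\Delta+o_p(1)$. Since $\hat\nu-\nu_0=f_0(e^{\hat z}-1)$, part (a) follows from \eqref{J}.

\emph{Step 5: part (c).} Fix $\varsigma$ and put $z=\varsigma/\sqrt{\cJ}$. Repeat Step 3 with $(\hat\theta,\hat G,f_k)$ replaced by $(\theta_0,G_0,\nu_0\gamma_k)$, so that $W$ is replaced by zero. This produces a nonrandom $\lambda=-z\Omega^{-1}M_0+o(1)$ and a corresponding $(x,\theta,G)$. The numbers
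\[
N_k=\nu_0\gamma_k\exp\{x_k+zI(k=0)\}
\]
satisfy \eqref{con} in place of $\gamma_k'$. Put $\gamma_k'=N_k/\sum_lN_l$ and $\nu_\varsigma=\lfloor\sum_lN_l\rfloor$. By Section 2.2, these define a point of the model. Its regression coefficients and log covariate density differ from the true ones by $O(\mb^{-1/2})$. Because $\sum_k\nu_0\gamma_kx_k=\sum_ka_k=0$,
\[
\nu_\varsigma-\nu_0=\nu_0\gamma_0z\{1+o(1)\}+O(1)=\{\varsigma+o(1)\}\sqrt{\nu_0V}.
\]

We now compute the log-likelihood ratio of this point against the truth. For $k\ge1$,
\[
f_k(\nu_\varsigma)-\nu_\varsigma\gamma_k'=f_k-\nu_0\gamma_k-a_k+O(1),
\]
and summation shows that the same holds for $k=0$. By the decomposition in Step 1, the counts contribute
\[
\sum_k\frac{a_k(f_k-\nu_0\gamma_k)}{\nu_0\gamma_k}-\frac{A(a)}{2\nu_0}+o_p(1).
\]
Given the counts, the $r_k$ have the same law under both parameters. The covariates contribute
\[
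-\sum_i\big\{\varphi_{D_i}(Y_i)+\log\e_{D_i}e^{-\varphi_{D_i}}\big\}=-\sum_i\varphi_{D_i}(Y_i)-\frac{S(a)}{2\mb}+o_p(1).
\]
By \eqref{W}, the total is $-\lambda^\top W-\frac12\lambda^\top\Omega\lambda+o_p(1)=\varsigma\Delta-\frac12\varsigma^2+o_p(1)$.

The H\'ajek-Le Cam theorem \citep[Theorem 3.11.5]{vw} gives the inequality in (c) whenever the log-likelihood ratios have this expansion with $\Delta\dto N(0,1)$, and the rescaled parameter $(\nu_\varsigma-\nu_0)/\sqrt{\nu_0V}$ converges to $\varsigma$. \qed

\medskip
\emph{Proof of Remark \ref{r1}.} Let $K=2$ and $d=1$. Suppose $\mb\to\infty$, $\mb=o(\sqrt{\nu_0})$ and $s\sigma\sqrt{\mb}\to c_*\in(0,\infty)$. There is one contrast, $a=(1,-2,1)$, and $\xi_a(\theta,G)=\theta^2\{1+o_p(1)\}$ wherever $\cD$ is bounded. Thus a bounded $\cQ(\nu)$ implies $z=o_p(1)$. Also $\cQ$ vanishes at some $\nu$.

The argument for influence functions in Section A.3 applies equally with $(\chi_a,\eta_a)$ replaced by $(0,s\sqrt{\mb})$. It gives $s\sqrt{\mb}(\hat\theta-\theta_0)\dto N(0,1)$. As in Steps 2 and 3, $2\cD\ge\mb s^2(\theta-\hat\theta)^2+o_p(1)$ where $\cD$ is bounded, with equality along the corresponding path in $(\theta,G)$.

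At $\nu=\nu_0$ and with bounded objective, the constraint forces $\theta=\pm\sigma\{1+o_p(1)\}$, since $\nu_0^{-1/2}=o(\sigma^2)$. By the intermediate value theorem, both signs are attained on that path with $x=0$. Therefore
\[
R'(\nu_0)=2\cQ(\nu_0)+o_p(1)\dto\min\{Z^2,(Z+2c_*)^2\},\qquad Z\sim N(0,1),
\]
and this limit is not $\chi_1^2$. \qed

\subsection{Proof of Theorem \ref{t3}}

Constants are now free of $K$, and $g$ stands for $g(Y)$. Let $\pi=1-(1-g)^K$ and $\mu=Kg/\pi=\e(D\mid Y,D>0)$. A dot denotes differentiation in the logit of $g$, so that
\[
\dot\mu=\var(D\mid Y,D>0)=Kg(1-g)\,\pr(D\ge2\mid Y)/\pi^2\asymp K .
\]
Also $\pi\ge g_-$ and $|\mu-Kg|\le1$.

For a polynomial $P$ of degree at most $K$, let $\|P\|_\infty$ be its supremum norm on $[g_-,g_+]$. Markov's inequality states that $\|P'\|_\infty\le2K^2\|P\|_\infty/(g_+-g_-)$. So $|P|\ge\|P\|_\infty/2$ on an interval of length $cK^{-2}$, and
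\begin{equation}\label{nik}
\e P(g)^2\ge cK^{-2}\|P\|_\infty^2 .
\end{equation}
By Chebyshev's extremal theorem, the least value of $\|P\|_\infty$ subject to $P(0)=1$ is $2/(\varrho^K+\varrho^{-K})$. This lies in $[\varrho^K,2\varrho^K]$.

\emph{Lower bound.} We have $\Lambda_K=\gamma_0^2\min_{a_0=1}S(a)$. For $a_0=1$, the polynomial $P=\gamma_0\sum_ka_kb_k(\cdot)/\gamma_k$ satisfies $P(0)=1$ and $\gamma_0L_a(v,0)=\e\{vP(g)\}$. Take $v=P(g)$, for which $\|(v,0)\|^2\le\e P(g)^2/g_-$. Then
\[
\gamma_0^2S(a)\ge g_-\e P(g)^2\ge cK^{-2}\varrho^{2K}.
\]

\emph{Upper bound.} By Hilbert space duality, $1/\Lambda_K$ is the least value of $\|(v,t)\|^2$ subject to $L_a(v,t)=a_0/\gamma_0$ for all $a\in\cA$. The constraint says that $\e_k(v+kt^\top Y)-I(k=0)/\gamma_0$ is affine in $k$. Subtract this affine function from $v+kt^\top Y$ at the minimizer. We obtain $U_k=v(Y)+k\,l(Y)$, with a new $v$ and an affine function $l$, such that $\gamma_k\e_kU_k=I(k=0)$ and
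\[
\frac1{\Lambda_K}=\e(U_D^2\mid D>0)\ge\e\big[\pi\{(v+\mu l)^2+\dot\mu\,l^2\}\big]\ge c\,\e\{(v+Kgl)^2+l^2\}.
\]
Expand the extremal polynomial as $P=\sum_kx_kb_k(\cdot)$, where $x_0=P(0)=1$. Since $(k-Kg)b_k(g)=g(1-g)b_k'(g)$,
\[
1=\sum_kx_k\gamma_k\e_kU_k=\e\{(v+Kgl)P(g)+l\,g(1-g)P'(g)\}\le C\Lambda_K^{-1/2}K^2\varrho^K .
\]
Rearranging proves the upper bound. \qed

\subsection{Proof of Theorem \ref{t4}}

Put $\beta=\dot\pi/(\pi^2\dot\mu)=(1-g)^{K-1}/\pr(D\ge2\mid Y)$. Let $\bar\beta$ be its projection on the affine functions of $Y$ in $L^2(\pi\dot\mu\,dF)$. The conditional score of a captured animal is $(1,Y^\top)^\top(D-\mu)$. Linearizing the weighted score equation and the weighted sum of $1/\pi$ shows that the estimator equals
\[
\sum_{i=1}^m\frac{f_{D_i}}{r_{D_i}}\Phi_{D_i}(Y_i)+o_p(\sqrt{\nu_0}),\qquad\Phi_k=\frac1\pi-\bar\beta\,(k-\mu).
\]
Conditioning on the $f_k$ and $r_k$, we find
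\begin{equation}\label{Vw}
V^{\rm w}=\var\{\Phi_DI(D>0)\}+\sum_{k\ge1}\gamma_k(h_k^{-1}-1)\var_k(\Phi_k).
\end{equation}

(a) As a function of $Y$, $\beta$ is affine up to a uniform error $O(\sigma^2)$, so $\bar\beta=\beta+O(\sigma^2)$. By the definition of $\beta$, the derivative of $1/\pi-\beta(k-\mu)$ in the logit of $g$ is $-\dot\beta(k-\mu)$. Hence
\[
\var_k(\Phi_k)=\sigma^2\dot\beta^2(k-\mu)^2+o(\sigma^2),
\]
with $\dot\beta$ and $\mu$ evaluated at $g=p$. There $\mu=Kp/\bar b_1$ and $\dot\beta=-(K-1)pq^{K-1}\bar b_1/\bar b_2^2$. The first term of \eqref{Vw} converges to the value of $1/\pi-1+\beta^2\pi\dot\mu$ at $g=p$, which is $b_0/\bar b_2$. Substituting $h_k=h\rho_k/\gamma_k$ proves (a).

(b) Let $\Xi=\{\Phi_D-\e(\Phi_D\mid D)\}I(D>0)$, and write $\|\cdot\|_2$ for the $L^2$ norm. By \eqref{Vw}, $\Lambda_K^{\rm w}=(1-\gamma_0)\|\Xi\|_2^2$. We have $\beta\asymp(1-g)^K$. Because $Y$ is bounded and $\pi\dot\mu\asymp K$, we also have $|\bar\beta|\le C\e\beta$. Thus $|\Phi_k-1|\le CK(1-g_-)^K$, which gives the upper bound.

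For the lower bound let $P=1-\sum_{k\ge1}(\e_k\Phi_k)b_k(\cdot)$. Direct calculation gives
\[
\e(\Xi\mid Y)=P(g),\qquad\e\{\Xi(D-Kg)\mid Y\}=\pi\dot\mu(\beta-\bar\beta)+g(1-g)P'(g).
\]
The first identity, \eqref{nik} and Markov's inequality give $\|P'\|_\infty\le CK^3\|\Xi\|_2$. The second then gives $\|\beta-\bar\beta\|_2\le CK^2\|\Xi\|_2$.

The event $\{g\le g_-+1/K\}$ has probability at least $c/K$, so $\|\beta\|_2\ge cK^{-1/2}(1-g_-)^K$. For each small $\delta>0$,
\[
\e\beta\le\|\beta\|_2\,\pr(g\le g_-+\delta)^{1/2}+C(1-g_--\delta)^K .
\]
Since $g$ has no atom, $\e\beta=o(\|\beta\|_2)$, and hence $\|\beta-\bar\beta\|_2\sim\|\beta\|_2$. Therefore $\Lambda_K^{\rm w}\ge cK^{-5}(1-g_-)^{2K}$ for large $K$. Finally, $\varrho<1-\sqrt{g_-/g_+}<1-g_-$. \qed

\end{document}
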